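# A Short Proof that Stability Radii Can Be Calculated in Polynomial Time for Polynomially Solvable Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakravarti and Wagelmans proved that the stability radius of an $\epsilon$–optimal solution of a polynomially solvable min–sum binary program can be found in polynomial time. We give a short, self–contained proof without parametric programming. The radius is a minimum of ratios, and Dinkelbach's iteration finds it quickly because every improving step disposes of one of $\mathcal{O}(w^2)$ possible denominators, where $w$ is the number of unstable coefficients. The same iteration handles non–negative coefficients and the tolerance radius. For min–max problems, an exchange of quantifiers reduces the calculation to at most $n+2$ instances of the problem, where $n$ is the number of variables. This reduction applies to optimal solutions and, if the coefficients must stay non–negative, to $\epsilon$–optimal ones.

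**Keywords:** Stability radius, Sensitivity analysis, Tolerance approach, Fractional programming, Bottleneck problems

## 1 Introduction

Consider the problem

$$(P):\ \min\{\Phi(c,x)\mid x\in X\},\qquad X\subseteq\{0,1\}^n,$$

where $\Phi(c,x)$ is the min–sum objective $c\cdot x$ or the min–max objective $\max\{c_i\mid x_i=1\}$. (The variant $\max_i c_ix_i$ is covered in Subsection 3.2.) We are given a rational vector $c$, a rational $\epsilon\ge0$, and a solution $\bar x\in X$ which is *$\epsilon$–optimal* for $c$. This means that $\Phi(c,\bar x)\le(1+\epsilon)\Phi(c,x)$ for every $x\in X$.

The first $w$ coefficients are *unstable*, and the others are fixed. Put $p_i=1$ for $i\le w$ and $p_i=0$ for $i>w$. Perturbations of size at most $\rho\ge0$ produce the box $C(\rho)=\{z\mid \ell(\rho)\le z\le u(\rho)\}$, where

$$u_i(\rho)=c_i+\rho p_i,\qquad \ell_i(\rho)=c_i-\rho p_i .$$

In the *non–negative case*, negative coefficients are not admitted. Then $c\ge0$, and we take $\ell_i(\rho)=\max\{c_i-\rho p_i,0\}$ instead. We say that $\rho$ is *safe* if $\bar x$ is $\epsilon$–optimal for every $z\in C(\rho)$. The safe values form a closed interval starting at $0$. Its right end $\rho^*$, possibly $\infty$, is the *stability radius*. Sotskov, Leontev and Gordeev [11] survey the subject.

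The main theorem of Chakravarti and Wagelmans [3, Theorem 2.2] states that, for min–sum problems, a polynomial algorithm for $(P)$ yields a polynomial algorithm for $\rho^*$. Their proof is the only one known to us, and it is still the reference given for this calculation by Friedlander [6]. It first confines $\rho^*$ to an explicit interval. It then introduces a parametric value function, uses concavity to bound the number of its linear pieces, and constructs the whole function by the method of Eisner and Severance [5]. The same paper treats non–negative coefficients, Wendell's tolerance approach [12] (by means of the parametric search of Megiddo [9] and Gusfield [8]), and optimal solutions of min–max problems.

The proof below needs no a priori interval, no value function and no external algorithm. It consists of a formula, a two–line loop and a pigeonhole argument, and it is complete in Subsection 2.1. It retains the bound of $\mathcal{O}(w^2)$ *calls*, where a call finds an optimal solution of $(P)$ for one objective vector. The rest of the paper proves the other polynomiality theorems of [3] (Theorems 2.3, 2.4 and 3.3 there), the last two in a more general form.

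The tools are classical. For optimal solutions, the ratio formula of Theorem 2.1 goes back to the work surveyed in [11]; in general it is a rearrangement of [3, Theorem 2.1]. Our count of denominators corresponds to the count of slopes in [3]. The loop is due to Dinkelbach [4], and bounding its length by the number of denominators is a familiar device; see Radzik [10]. Zhang and Liu [13] and Bérczi, Mendoza-Cadena and Varga [2] use iterations of this kind for the related problem of inverse optimization. Our contribution is to show that these elementary tools suffice here, and to give the reduction of Section 3. Everything that we use is proved below.

## 2 Stability radii for min–sum problems

Throughout this section $\Phi(c,x)=c\cdot x$. Put $a(x)=(1+\epsilon)x-\bar x$, so that $\bar x$ is $\epsilon$–optimal for $z$ exactly when $z\cdot a(x)\ge0$ for all $x\in X$.

### 2.1 Coefficients of arbitrary sign

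Moving each $z_i$ against the sign of $a_i(x)$ gives

$$\min_{z\in C(\rho)}z\cdot a(x)=N(x)-\rho D(x),\tag{1}$$

where $N(x)=c\cdot a(x)$ and, because $x$ and $\bar x$ are binary,

$$D(x)=\sum_i p_i|a_i(x)|=\sum_i p_i|x_i-\bar x_i|+\epsilon\sum_i p_ix_i.\tag{2}$$

Each term $|x_i-\bar x_i|$ is $x_i$ or $1-x_i$, so $N$ and $D$ are affine functions of $x$. Both are non–negative on $X$; for $N$ this is the $\epsilon$–optimality of $\bar x$. By (1), $\rho$ is safe if and only if $N\ge\rho D$ on $X$. With the convention $\min\emptyset=\infty$, this can be restated as follows.

**Theorem 2.1** *For a min–sum objective with coefficients of arbitrary sign, the stability radius equals*

$$\min\{N(x)/D(x)\mid x\in X,\ D(x)>0\}.\tag{3}$$

The following loop makes sense for any two affine functions $N$ and $D$ which are non–negative on $X$. It starts from any $y\in X$ with $D(y)>0$, and each pass takes one call.

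> **repeat** $\ \lambda:=N(y)/D(y)$; $\ y:=$ a minimizer of $N-\lambda D$ over $X$
>
> **until** $\ N(y)\ge\lambda D(y)$.

**Lemma 2.1** *If $D$ takes at most $K$ positive values on $X$, then the loop stops after at most $K+1$ passes, with $\lambda$ equal to (3).*

**Proof.** Suppose that a pass does not stop the loop. Its minimizer $y$ satisfies $0\le N(y)<\lambda D(y)$, so $D(y)>0$ and the next value of $\lambda$ is smaller. By the choice of $y$, every $x\in X$ with $D(x)=D(y)$ has $N(x)\ge N(y)$. Hence all these $x$ satisfy the stopping condition from the next pass onwards. The passes which do not stop the loop therefore produce distinct positive values of $D$, and there are at most $K$ of them. When the loop stops, $\lambda$ is one of the ratios in (3), and $N\ge\lambda D$ on $X$ shows that none is smaller. $\square$

The main theorem is now immediate.

**Theorem 2.2** *For a min–sum objective with coefficients of arbitrary sign, $(w+1)^2+1$ calls suffice to find the stability radius of an $\epsilon$–optimal solution. If $(P)$ has a polynomial algorithm for arbitrary objective vectors, the total time is polynomial.*

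**Proof.** Use one call to maximize $D$. If the maximum is $0$, then $\rho^*=\infty$. Otherwise start the loop from the maximizer. The two sums on the right of (2) are integers between $0$ and $w$, so Lemma 2.1 applies with $K=(w+1)^2-1$. Every $\lambda$ has the form $N(y)/D(y)$ with $y$ binary, so all numbers have polynomial length. $\square$

For $\epsilon=0$ we may take $K=w$, and $w+2$ calls suffice.

### 2.2 Non–negative coefficients

In this case the lower bounds stop at zero, and calls may only use non–negative objective vectors. Since $a_i(x)=1+\epsilon-\bar x_i\ge0$ if $x_i=1$, and $a_i(x)=-\bar x_i\le0$ if $x_i=0$, the minimum of $z\cdot a(x)$ over $C(\rho)$ is

$$G(\rho,x)=\sum_i\big[(1+\epsilon-\bar x_i)\,\ell_i(\rho)\,x_i-u_i(\rho)\,\bar x_i(1-x_i)\big].\tag{4}$$

Every $x_i$ has a non–negative coefficient in (4). Thus one admissible call minimizes $G(\rho,\cdot)$, and $\rho$ is safe exactly when the minimum is non–negative.

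As in [3], we first test the breakpoints, which are $0$ and the numbers $c_i/p_i$ with $p_i>0$. This takes at most $w$ calls, since $0$ is known to be safe. Let $b$ be the largest safe breakpoint, and let $b'$ be the next one, or $\infty$ if there is none. Put $q_i=p_i$ if $c_i>bp_i$, and $q_i=0$ otherwise. For $0\le\lambda\le b'-b$ we have $\ell(b+\lambda)=\ell(b)-\lambda q$. Hence $G(b+\lambda,x)=N(x)-\lambda D(x)$, where now

$$N(x)=G(b,x),\qquad D(x)=\sum_i\big[q_i(1-\bar x_i)x_i+p_i\bar x_i(1-x_i)\big]+\epsilon\sum_i q_ix_i.\tag{5}$$

These functions are again affine and non–negative on $X$.

**Theorem 2.3** *For a min–sum objective in the non–negative case, $(w+1)^2+w+1$ calls with non–negative objective vectors suffice to find the stability radius of an $\epsilon$–optimal solution. If $(P)$ has a polynomial algorithm for such vectors, the total time is polynomial.*

**Proof.** If $b'$ is finite, its test has produced a $y$ with $0\le N(y)<(b'-b)D(y)$. If $b'=\infty$, then $q=0$, and a call with the coefficients $p_i\bar x_i$ gives a maximizer $y$ of $D$; should $D(y)$ be $0$, then $\rho^*=\infty$ and we are done.

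Start the loop from $y$. All its values of $\lambda$ lie in $[0,b'-b)$. Therefore each pass minimizes $G(b+\lambda,\cdot)$, which is admissible, and $\rho^*=b+\lambda$ for the final $\lambda$. The two sums in (5) are integers between $0$ and $w$, so there are at most $(w+1)^2$ passes. The numbers have polynomial length as before. $\square$

### 2.3 Extension to tolerance radii

Now let $p_1,\dots,p_w$ be arbitrary non–negative rational weights. We then call $\rho^*$ the *tolerance radius*; the choice $p_i=|c_i|$ gives the relative perturbations considered in [3]. Unit weights were used above only to count the values of $D$. So the algorithms remain correct, and we need only another bound on the number of passes. The following argument is a form of Radzik's inequality [10].

**Lemma 2.2** *If $N$ and $D$ take integer values between $0$ and $M$ on $X$, then the loop makes at most $2+\frac52\log_2M$ passes.*

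**Proof.** Let $\lambda_0>\lambda_1>\dots>\lambda_m$ be the successive values of $\lambda$, with $\lambda_k=N(y_k)/D(y_k)$, and assume $m\ge1$. Put $D_k=D(y_k)$ and $\Delta_k=\lambda_{k-1}-\lambda_k$. For $1\le k<m$, the solution $y_k$ minimizes $N-\lambda_{k-1}D$, and comparing it with $y_{k+1}$ gives

$$D_k\Delta_k\ \ge\ D_{k+1}(\Delta_k+\Delta_{k+1})\ \ge\ 2D_{k+1}\sqrt{\Delta_k\Delta_{k+1}}.$$

Thus $D_k\sqrt{\Delta_k}$ drops by a factor of at least $2$ at each step. As $1\le D_k\le M$ and $M^{-2}\le\Delta_k\le M$, we obtain $2^{m-1}\le M^{5/2}$. The number of passes is $m+1$. $\square$

Multiplying $N$ and $D$ by a common denominator of all their coefficients does not affect the loop. It makes Lemma 2.2 applicable with $\log M$ polynomial in the input length. This proves the following.

**Theorem 2.4** *Let $(P)$ be a min–sum problem with a polynomial algorithm for all objective vectors (in the non–negative case, for all non–negative ones). For any non–negative rational weights, the tolerance radius of an $\epsilon$–optimal solution can be found in polynomial time.*

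The corresponding theorem of [3] assumes in addition that the algorithm for $(P)$ is *suitable*, meaning that its operations preserve linear dependence on a parameter. That assumption is not needed here. On the other hand, the bound of Lemma 2.2 depends on the length of the numbers, whereas the overhead of parametric search does not.

## 3 Stability radii for min–max problems

In this section $p$ is any non–negative rational vector, so stability and tolerance radii are treated together. We assume that $\epsilon=0$ or that we are in the non–negative case. The results of [3] concern $\epsilon=0$.

### 3.1 Arbitrary sets of unstable components

Let $\Phi(c,x)=\max\{c_i\mid x_i=1\}$, where $0\notin X$, and let $J=\{j\mid\bar x_j=1\}$. For $j\in J$ and $i\ne j$, let $t^j_i$ be the infimum of all $\rho\ge0$ such that

$$u_j(\rho)>(1+\epsilon)\,\ell_i(\rho),\tag{6}$$

with $\inf\emptyset=\infty$. Put $t^j_j=\infty$. The idea is to use these thresholds as an objective vector. Formulas for bottleneck radii in terms of pairs of coefficients go back to Gordeev and Leontev [7]. Raising one coefficient while lowering all others is familiar from Averbakh's work on minmax regret [1].

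**Theorem 3.1** *If $\epsilon=0$, or in the non–negative case, $\ \rho^*=\min_{j\in J}\ \min_{x\in X}\Phi(t^j,x)$.*

**Proof.** A value $\rho$ is unsafe exactly when there are $j\in J$, $x\in X$ and $z\in C(\rho)$ such that $z_j>(1+\epsilon)z_i$ for all $i$ with $x_i=1$. Since $\epsilon z_j\ge0$, this forces $x_j=0$. We may then take $z_j=u_j(\rho)$, and $z_i=\ell_i(\rho)$ for $i\ne j$. So the pair $(j,x)$ makes $\rho$ unsafe if and only if $x_j=0$ and (6) holds for all $i$ with $x_i=1$.

Once (6) holds, it continues to hold as $\rho$ grows. Hence the values made unsafe by $(j,x)$ have infimum $\max\{t^j_i\mid x_i=1\}=\Phi(t^j,x)$. The minimum over all pairs is the infimum of all unsafe values, which is $\rho^*$. $\square$

The thresholds are explicit. Put $\alpha=(1+\epsilon)c_i-c_j$ and $\beta=(1+\epsilon)p_i+p_j$. For coefficients of arbitrary sign, (6) reads $\beta\rho>\alpha$, so

$$t^j_i=\begin{cases}0&\text{if }\alpha<0,\\ \alpha/\beta&\text{if }\alpha\ge0,\ \beta>0,\\ \infty&\text{if }\alpha\ge0,\ \beta=0.\end{cases}$$

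In the non–negative case, (6) also requires $c_j+\rho p_j>0$. This makes $t^j_i=\infty$ if $c_j=p_j=0$, and otherwise does not change the infimum.

If we represent $\infty$ by a positive number exceeding all finite thresholds, each inner minimum in Theorem 3.1 is a single call with a non–negative objective vector of polynomial length. Hence $|J|$ calls suffice.

### 3.2 Extension to the product form

In [3] the objective is written as $\max_i c_ix_i$, in which a variable equal to zero contributes a term $0$. This matters only if $0\in X$ or if coefficients can be negative.

To cover this form, add a component with $c_0=p_0=0$ and extend every $x\in X$ by $x_0=1$. There is one exception: for coefficients of arbitrary sign, the all–ones vector gets $x_0=0$. For every admissible objective vector, the product form of $x$ equals the objective of Subsection 3.1 for the extended vector. So Theorem 3.1 applies, and it requires the optimal values of at most $n+1$ extended instances.

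Each of these has an objective vector $(t_0,t)\ge0$, and one call gives $v=\min_{x\in X}\max_{i\ge1}t_ix_i$. The extended optimum is $\max\{t_0,v\}$, unless the exceptional vector is feasible, in which case it is the smaller of this number and $\max_{i\ge1}t_i$. For coefficients of arbitrary sign, one further call decides feasibility: the optimum for $(-1,\dots,-1)$ is negative exactly when the all–ones vector lies in $X$.

We have thus proved the following for both forms of the objective.

**Theorem 3.2** *Let $(P)$ have a min–max objective, and suppose that $\epsilon=0$ or that we are in the non–negative case. Then $n+2$ calls suffice to find the stability radius, or the tolerance radius, of an $\epsilon$–optimal solution. If $(P)$ has a polynomial algorithm for all objective vectors (in the non–negative case, for all non–negative ones), the total time is polynomial.*
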